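# A Two-Thirds Law for the Pruning Threshold of Fast Variational Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fast variational sparse Bayesian learning (SBL) keeps a basis function only if its estimated signal-to-noise ratio (SNR) exceeds a threshold. We ask how high this threshold must be for pure noise to be pruned completely, whatever the initialization and update order. The usual $\chi^2$ calibration gives about $2\log L$ for $L$ basis functions. For an $N\times L$ Gaussian design matrix we prove that this calibration is asymptotically exact when $L/N\ll(\log N)^{3/2}(\log\log N)^2$. Beyond this point the required threshold has order $(L/N)^{2/3}/\log^{4/3}(L/N)$. Once $L$ is a power of $N$ greater than $5/2$, it is linear in $N$, and we find the constant. The obstruction is a stable model with a number of components proportional to $N$, all of high SNR. When the measured power exceeds four times the noise variance, such models survive thresholds linear in $N$ however slowly $L/N$ grows.**

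***Index Terms*—Automatic relevance determination, false alarms, second moment method, sparse Bayesian learning.**

## I. Introduction

Sparse Bayesian learning (SBL) [1] estimates the weights $w$ in the linear model

$$t=\Phi w+\xi, \tag{1}$$

where $t\in\mathbb R^N$, the design matrix $\Phi=[\phi_1,\dots,\phi_L]$ has nonzero columns, and $\xi$ is white Gaussian noise of precision $\tau$. Each weight has a Gaussian prior whose variance is learned. A basis function is pruned when this variance is zero.

Tipping and Faul [2] optimize one variance at a time in closed form. Shutin, Buchgraber, Kulkarni, and Poor [3] derived the same update variationally and observed that it keeps a component exactly when its estimated signal-to-noise ratio (SNR) exceeds one. They proposed a larger threshold $\kappa$, and motivated it as a $\chi^2$ test.

Later work calibrates $\kappa$ through the largest SNR of a single spurious component, with the rest of the model held fixed [4], [5]. For $L$ real basis functions this gives $\kappa\approx2\log L$. Yee and Atchadé [6] justify thresholds of this order for orthogonal designs. For Gaussian designs with $L/N$ fixed, Xiao and Slock [7] obtain a $\chi^2$ law for a typical null coordinate, with learned noise variance and under regularity assumptions on a selected stationary branch. None of these results controls all the fixed points of the thresholded algorithm for an overcomplete design.

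In least squares, a suitable choice of the other regressors can make one null coefficient highly significant [8]. To stop the algorithm of [3], however, all retained components must be significant at once, with variances that solve the update equations. We ask how high a threshold such a model can survive when $t$ is unrelated to $\Phi$, and we call the answer the rejection threshold $\kappa^*$.

For pure noise, Gaussian $\Phi$, and $N\le L\le N^{5/2-\varepsilon}$, we prove that

$$\kappa^*\asymp\log L+\frac{(L/N)^{2/3}}{\log^{4/3}(eL/N)} . \tag{2}$$

The exponent has a short explanation. In a large model each component of high SNR needs four noise variances of energy, so noise can sustain about $N/4$ of them. The best $k$ columns can cancel one another to relative accuracy $(L/N)^{-k/(N-k)}$. Removing any one of them spoils the cancellation, so each has an SNR of about $(L/N)^{2k/(N-k)}$. At $k=N/4$ the exponent is $2/3$. Theorems 2 and 3 also treat arbitrary measured power and larger $L$.

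We use the following notation. A subscript $T$ selects the entries or columns indexed by the set $T$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\sigma_{\min}$ is the least singular value. The positive constants $K$ and $c$ do not depend on $N$ and may change between occurrences. We write $\asymp$ for equality up to such constants, and w.h.p. for "with probability tending to one."

## II. Pruning With an Adjusted Threshold

We keep $\tau$ fixed, as in the experiments of [3], and rescale so that $\tau=1$. Put $E=\|t\|^2$. A *model* is a vector $\gamma\in[0,\infty)^L$ of prior variances, and $T$ denotes its support. Let $C=I+\sum_l\gamma_l\phi_l\phi_l^\top$, let $C_{\bar l}$ omit the $l$th term, and define

$$s_l=\phi_l^\top C_{\bar l}^{-1}\phi_l,\qquad q_l=\phi_l^\top C_{\bar l}^{-1}t,\qquad \rho_l=q_l^2/s_l .$$

By the proof of [3, Th. 2], $\rho_l$ is the component SNR. The update with threshold $\kappa\ge1$ is

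$$\gamma_l\leftarrow\begin{cases}(\rho_l-1)/s_l,&\rho_l>\kappa,\\0,&\rho_l\le\kappa.\end{cases} \tag{3}$$

A sweep of the algorithm of [3] applies (3) once to every $l\in T$, in some order.

### A. The Rejection Threshold

Define $J_\lambda(\gamma)=\log\det C+t^\top C^{-1}t+\lambda|T|$. Up to a constant, $J_0$ is minus twice the log marginal likelihood. As in [2],

$$\det C=(1+\gamma_ls_l)\det C_{\bar l},\qquad t^\top C^{-1}t=t^\top C_{\bar l}^{-1}t-\frac{\rho_l\gamma_ls_l}{1+\gamma_ls_l}. \tag{4}$$

Thus $J_0$ has the unique minimizer $(\rho_l-1)_+/s_l$ in the variable $\gamma_l$. When $\rho_l>1$, this value improves on $\gamma_l=0$ by $\rho_l-1-\log\rho_l$. Hence (3) minimizes $J_\lambda$ over $\gamma_l$ for $\lambda=\kappa-1-\log\kappa$.

We call $\gamma\ne0$ *stationary* if $\gamma_l=(\rho_l-1)/s_l$ for all $l\in T$. Its *level* is $\rho=\min_{l\in T}\rho_l$. The *rejection threshold* $\kappa^*$ is the supremum of the levels of stationary models, or $1$ if there are none.

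*Proposition 1:* If $\kappa>\kappa^*$, the algorithm reaches the empty model in finitely many sweeps, from every initialization and in every order. If $\kappa<\kappa^*$, this fails for some initialization.

*Proof:* A stationary model of level above $\kappa$ is never changed, which proves the second claim. For the first, suppose that the support settles at a nonempty set. From then on the updates are the continuous maps $\gamma_l\leftarrow(\rho_l-1)_+/s_l$, and $J_0$ is nonincreasing. Since $J_0$ is coercive, some subsequence of sweeps has a common order and starting points converging to a limit $\bar\gamma$.

By continuity, applying these maps to $\bar\gamma$ does not change $J_0$. The coordinate minimizers are unique, so none of the maps moves $\bar\gamma$. Hence $\bar\gamma$ is stationary with level at least $\kappa$, a contradiction. ■

The models that we construct will have a stronger property. A *stable $\kappa$-fixed point* is a nonzero model that locally minimizes $J_0$ on its support and is unchanged by (3) for every $l$, including $l\notin T$. It therefore also stops variants of the algorithm that can restore pruned components.

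### B. The Energy of a Stationary Model

Let $\Gamma=\operatorname{diag}(\gamma_T)$. On $T$, the weights have posterior covariance $\hat S=(\Phi_T^\top\Phi_T+\Gamma^{-1})^{-1}$ and mean $\hat w=\hat S\Phi_T^\top t$. We extend $\hat w$ by zeros when convenient. It attains the minimum in the representation [9]

$$t^\top C^{-1}t=\min_{w}\ \|t-\Phi_Tw\|^2+w^\top\Gamma^{-1}w, \tag{5}$$

and it satisfies

$$\Phi\hat w=(I-C^{-1})t,\qquad \Phi_T^\top(t-\Phi\hat w)=\Gamma^{-1}\hat w . \tag{6}$$

Consequently,

$$d:=\hat w^\top\Gamma^{-1}\hat w=t^\top C^{-1}(I-C^{-1})t=\frac E4-\Big\|\Phi\hat w-\frac t2\Big\|^2 . \tag{7}$$

We have $\hat S_{ll}=\gamma_l/(1+\gamma_ls_l)$ and $\hat w_l=q_l\hat S_{ll}$. Stationarity is therefore equivalent to $\gamma_l=\hat w_l^2+\hat S_{ll}$ on $T$, and it implies

$$\frac{\hat S_{ll}}{\gamma_l}=\frac1{\rho_l},\qquad |\hat w_l|=\frac{\rho_l-1}{\sqrt{\rho_ls_l}},\qquad \frac{|\hat w_l|}{\gamma_l}=\sqrt{\frac{s_l}{\rho_l}},\qquad d=\sum_{l\in T}\Big(1-\frac1{\rho_l}\Big). \tag{8}$$

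The last sum is MacKay's number of well-determined parameters [10].

*Theorem 1:* For any design matrix, a stationary model with $k$ components and level $\rho$ satisfies

$$E\ge4k\Big(1-\frac1\rho\Big),\qquad\text{and}\qquad E\ge\frac{\rho(\rho-1)}{\rho-k}\quad\text{if }\rho\ge2k. \tag{9}$$

For $2\le k\le N$, the first bound is best possible when $2\le\rho\le2k$, and the second when $\rho\ge2k$.

*Proof:* Every eigenvalue of $C^{-1}$ other than $1$ is an eigenvalue of $\Gamma^{-1/2}\hat S\Gamma^{-1/2}$. By (8), this matrix has trace at most $k/\rho$. Hence (7) gives $k(1-1/\rho)\le E\max_{0\le\mu\le k/\rho}\mu(1-\mu)$, which implies (9).

For sharpness take $\Gamma=I$ and $1/\rho\le\mu<\min\{1,k/\rho\}$. Let $M$ have eigenvalue $\mu$ on the all-ones vector $\mathbf 1$ and eigenvalue $(k/\rho-\mu)/(k-1)$ on its orthogonal complement. Choose $\Phi^\top\Phi=M^{-1}-I$ and $t=\sqrt{1-1/\rho}\,\Phi\mathbf 1/(1-\mu)$. Then $\hat S_{ll}=1/\rho$ and $\hat w_l^2=1-1/\rho$, so the model is stationary with level $\rho$. Also $E=k(1-1/\rho)/(\mu(1-\mu))$. Let $\mu\to\min\{1/2,k/\rho\}$. ■

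### C. Nearly Dependent Basis Functions

Choose coordinates in which $t=(\sqrt E,0,\dots,0)^\top$. Let $g^\top$ be the first row of $\Phi$, and let $B$ consist of the other $n=N-1$ rows.

A *near-dependence with parameters $(k,r,\eta,v)$* consists of a vector $x\in\mathbb R^L$, with support $S$ of size $k$, and a linear hyperplane $H$ not containing $x$, such that the following hold.

1. $g^\top x=\sqrt E$ and $\|Bx\|^2\le\eta E$.
2. Every $h\in H$ with at most $r$ nonzero entries outside $S$ satisfies $(g^\top h)^2\le\eta\|Bh\|^2$ and $v\sum_{l\in S}(h_l/x_l)^2\le\|Bh\|^2$.
3. $2x_l^2\|\phi_l\|^2\le e^{\sqrt v}$ for all $l\in S$.

Thus $t$ is nearly reproduced by large weights that cancel, and any disturbance of their proportions is costly.

*Lemma 1:* There is an absolute constant $K_1$ with the following property. Suppose that a near-dependence satisfies $\Delta:=1/4-k/E\ge K_1\eta$ and $1/v+1/E\le\eta$. Put $a_*=1/2+\sqrt\Delta$.

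i) If $r\ge1$ and $\max\{6,E/r\}\le\kappa\le\min\{v/K_1,E\sqrt{\Delta/2}\}$, there is a stable $\kappa$-fixed point with $k+O(\eta E)$ components.

ii) Along a sequence with $r=0$, $\eta\to0$, $v/E\to\infty$, and $\Delta$ bounded away from zero, there is a stationary model with support $S$ and level $\rho\ge(1-o(1))a_*E$. It is a stable $\kappa$-fixed point for $E/2\le\kappa<\rho$.

*Proof:* A large $K_1$ makes $\eta$ and $1/v$ small. Let $\lambda=\kappa-1-\log\kappa\ge\kappa/2$, where in case ii) the construction uses $\kappa=6$. We minimize $J_\lambda$ over the closed set

$$\mathcal R=\{\gamma:\ t^\top C^{-1}t\le E/2,\ |T\setminus S|\le r\}.$$

*Step 1: A norm inequality.* Let $w$ have at most $r$ nonzero entries outside $S$. Write $w=ax+h$ with $h\in H$, and put $Y=\|Bh\|^2$. Since $\Phi w=(a\sqrt E,Bh)+(g^\top h,aBx)$, conditions 1 and 2 give

$$\|\Phi w\|^2\ge(1-\sqrt\eta)^2(a^2E+Y)\ge\tfrac12(a^2E+Y). \tag{10}$$

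For $l\in S$, the Cauchy–Schwarz inequality gives $(w_l/x_l)^2\le(1/E+1/v)(a^2E+Y)$. Hence $G=\Phi_S^\top\Phi_S$ is invertible and $(G^{-1})_{ll}\le2\eta x_l^2$.

*Step 2: A trial model.* Define

$$f(a)=E(1-a)^2+k\log a^2,\qquad J_*=(1+\lambda)k+\log\det G+\sum_{l\in S}\log x_l^2 .$$

Since $f'(a)=(2E/a)((a-1/2)^2-\Delta)$, the minimum of $f$ on $[1/2,1]$ is at $a_*$. Also $k=Ea_*(1-a_*)$.

Take $\gamma^0_l=a_*^2x_l^2$. Inserting $w=a_*x$ in (5) gives

$$t^\top C^{-1}t\le E(1-a_*)^2+\eta E+k=E(1-a_*+\eta)\le E/2,$$

so $\gamma^0\in\mathcal R$. Moreover, $\log\det(G+\Gamma^{-1})\le\log\det G+\operatorname{tr}(G^{-1}\Gamma^{-1})$, and the trace is at most $8\eta k\le2\eta E$. Therefore

$$J_\lambda(\gamma^0)\le J_*+f(a_*)+3\eta E. \tag{11}$$

*Step 3: A lower bound on $\mathcal R$.* For $\gamma\in\mathcal R$, decompose $\hat w=ax+h$ as in Step 1. By (6), $\|\Phi\hat w\|^2\le E$ and

$$b:=g^\top\hat w/\sqrt E=1-t^\top C^{-1}t/E\in[1/2,1].$$

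Hence $Y\le2E$ by (10). Also $|a-b|\le\sqrt{\eta Y/E}$, so $a\in[0.4,1.1]$.

For $l\in S$ write $\hat w_l=ax_l(1+\delta_l)$. Then $\sum_l\delta_l^2\le7Y/v$. The set $S'=\{l\in S:|\delta_l|\le1/2\}$ lies in $T$, and $|S\setminus S'|\le28Y/v$. Let $G'$ be the Gram matrix of $\Phi_{S'}$. We use

$$\det C\ge\det G'\prod_{l\in S'}\gamma_l,\qquad \det G\le\det G'\prod_{l\in S\setminus S'}\|\phi_l\|^2,$$

and, for $l\in S'$,

$$\log\gamma_l+\hat w_l^2/\gamma_l\ge1+\log\hat w_l^2\ge1+\log(a^2x_l^2)-4|\delta_l| .$$

Together with (5) and condition 3, these give

$$J_\lambda(\gamma)\ge J_*+E(1-b)^2+k\log a^2+\|B\hat w\|^2+\lambda|T\setminus S|-4\sum_{l\in S}|\delta_l|-(1+\lambda+\sqrt v)\frac{28Y}v .$$

The last subtracted term is at most $Y/8$ when $K_1$ is large. The other terms satisfy

$$4\sum_{l\in S}|\delta_l|\le6\sqrt{\eta EY},\qquad k\log\frac{b^2}{a^2}\le2\sqrt{\eta EY},\qquad\|B\hat w\|^2\ge\frac Y2-2\eta E .$$

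Since $8\sqrt{\eta EY}\le Y/8+128\eta E$, we obtain

$$J_\lambda(\gamma)\ge J_*+f(b)+Y/4+\lambda|T\setminus S|-130\eta E. \tag{12}$$

*Step 4: The minimizer is stationary.* The function $J_\lambda$ is coercive and lower semicontinuous. Among its minimizers on $\mathcal R$, choose $\gamma$ with the fewest components. By (11) and (12),

$$[f(b)-f(a_*)]+Y/4+\lambda|T\setminus S|\le133\eta E. \tag{13}$$

All three terms are nonnegative. Thus $|T|=k+O(\eta E)$ and $\|B\hat w\|^2=O(\eta E)$, with absolute constants.

For $u\ge1$ the model $u\gamma$ lies in $\mathcal R$. Differentiating $J_\lambda(u\gamma)$ at $u=1$ gives $d\le\operatorname{tr}(I-C^{-1})\le|T|$. Now (7) yields

$$E(b-1/2)^2=E/4-d-\|B\hat w\|^2\ge E\Delta/2,$$

and hence

$$t^\top C^{-1}t\le E/2-E\sqrt{\Delta/2}. \tag{14}$$

The first constraint of $\mathcal R$ is therefore slack. So $\gamma$ locally minimizes $J_0$ on its support and is stationary.

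*Step 5: Proof of i).* Suppose that $\rho_l\le\kappa$ for some $l\in T$. Deleting $l$ does not increase $J_\lambda$, and by (4) it raises $t^\top C^{-1}t$ by $\rho_l-1<\kappa$. By (14) the new model lies in $\mathcal R$, contradicting the choice of $\gamma$.

Suppose that $\rho_l>\kappa$ for some $l\notin T$. Adding $l$ strictly lowers both $J_\lambda$ and $t^\top C^{-1}t$. By (13), $|T\setminus S|\le266\eta E/\kappa<r$, so the new model lies in $\mathcal R$. This is again a contradiction.

*Step 6: Proof of ii).* By (13), $a-a_*\to0$ and $\max_l|\delta_l|\to0$, so $T=S$. Since $\hat S_{ll}\le(G^{-1})_{ll}\le2\eta x_l^2$, stationarity gives $\gamma_l=(1+o(1))a_*^2x_l^2$, uniformly in $l$.

Let $w=a'x+h'$ be any vector supported on $S$, with $h'\in H$. We have

$$(w_l/x_l)^2\ge(1-v^{-1/2})a'^2-v^{1/2}(h'_l/x_l)^2 .$$

Using (10), condition 2, and $E+k/a_*^2=E/a_*$, we get

$$w^\top\hat S^{-1}w\ge(1-o(1))\big(a'^2E/a_*+\|Bh'\|^2\big).$$

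By the Cauchy–Schwarz inequality,

$$\hat S_{ll}=\max_w\frac{w_l^2}{w^\top\hat S^{-1}w}\le(1+o(1))\,x_l^2\Big(\frac{a_*}E+\frac1v\Big).$$

Thus $\rho_l=\gamma_l/\hat S_{ll}\ge(1-o(1))a_*E$ on $S$. For $l\notin S$ we have $C_{\bar l}=C$, so $\rho_l\le t^\top C^{-1}t\le E/2$. ■

## III. Gaussian Design Matrices

From now on $\Phi$ has independent standard Gaussian entries, as in the synthetic experiment of [3], and $t$ is independent of $\Phi$. We let $N\to\infty$ and assume, for constants $\beta>0$ and $\nu\ge0$, that

$$D:=\frac LN\ge1,\qquad\frac{\log D}{\log N}\to\nu,\qquad E=\beta N+o_P\Big(\frac N{\log N}\Big). \tag{15}$$

Pure noise has $\beta=1$. Put $\Lambda=\log(eD)$. We condition on $t$, so that $E$ is deterministic and $g$ and $B$ are independent and standard Gaussian. The best one-component model has level

$$X=\max_l\frac{(\phi_l^\top t)^2}{\|\phi_l\|^2}=(2\beta+o_P(1))\log L .$$

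This is the statistic behind the $\chi^2$ calibration.

For an $i\times j$ standard Gaussian matrix $W$ with $i\ge j$, each of the events

$$\|W\|>\sqrt i+\sqrt j+u,\qquad\sigma_{\min}(W)<\sqrt i-\sqrt j-u \tag{16}$$

has probability at most $e^{-u^2/2}$ [11, Th. II.13]. Union bounds then show that w.h.p., for all $l$ and all nonempty $T$,

$$\|\phi_l\|^2\le2N,\qquad\|g_T\|^2\le K|T|\log(eL/|T|). \tag{17}$$

They also show that w.h.p. the Gram matrix of any $k\le N/\log^4N$ normalized columns is within $\delta=K(\log N)^{-3/2}$ of the identity.

### A. Upper Bounds on the Level

Fix $\bar\theta<1$ and put $p_k=2k/(n-k)$.

*Lemma 2:* Let $\zeta_k\ge1/D$ be deterministic. W.h.p., every set $T$ of size $1\le k\le\bar\theta N$ satisfies $\sigma_{\min}(B_T)^2\ge cND^{-p_k}$. If in addition $\|g_T\|\le\zeta_k(\|B_T\|+\sqrt N)$, then $\sigma_{\min}(B_T)^2\ge cN(\zeta_kD)^{-p_k}$.

*Proof:* A standard Gaussian vector of dimension $j\le N$ has norm at most $u\sqrt N$ with probability at most $(eu^2N/j)^{j/2}\le e^{N/2}u^j$.

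Fix $T$ and $\epsilon\le1$, and suppose that $\sigma_{\min}(B_T)\le\epsilon\sqrt N$. Let $R$ be the least of $16,32,64,\dots$ with $\|B_T\|\le R\sqrt N$. A fixed $(\epsilon/R)$-net of the unit sphere, of size at most $(3R/\epsilon)^k$, contains a point $z$ with $\|B_Tz\|\le2\epsilon\sqrt N$. If $R\ge32$, then also $\|B_T(I-zz^\top)\|\ge(R/2-2)\sqrt N$. By (16) this last event has probability at most $e^{-R^2N/32}$. The additional hypothesis gives $\|g_T\|\le2R\zeta_k\sqrt N$.

For fixed $z$ and $R$ these three events are independent. The total probability is thus at most

$$\sum_R(3R/\epsilon)^k\,e^N(2\epsilon)^n(2R\zeta_k)^k\,e^{8N-R^2N/32}\le K^N\epsilon^{n-k}\zeta_k^k .$$

There are at most $e^ND^k$ sets $T$. Taking $\epsilon=c(\zeta_kD)^{-k/(n-k)}$ with $c$ small, and summing over $T$ and $k$, proves the second claim. Omitting the event for $g_T$ proves the first. ■

*Lemma 3:* W.h.p., every stationary model with $k\le\bar\theta N$ components and level $\rho\ge2$ satisfies

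$$\rho\le\begin{cases}X+o(1),&k\le N/\log^4N,\\ K\log(eL/k),&k\le N/\Lambda,\\ K\Lambda D^{p_k},&k>N/\Lambda.\end{cases} \tag{18}$$

*Proof:* For the first bound normalize the columns, which leaves all SNRs unchanged. Then $1-\delta\le s_l\le1$, so (8) gives $|\hat w_l+\hat w_l/\gamma_l|^2\ge(1-\delta)\rho$. By (6), $\|\Phi_T^\top t\|\ge(1-\delta)\|\hat w+\Gamma^{-1}\hat w\|$. Hence

$$(1-\delta)^3\rho\le\frac1k\sum_{l\in T}\frac{(\phi_l^\top t)^2}{\|\phi_l\|^2}\le X, \tag{19}$$

and $\delta X\to0$.

Return to the original scaling. By (8) and $s_l\le2N$,

$$\|\hat w\|^2\ge k\rho/(8N). \tag{20}$$

With $\sigma=\sigma_{\min}(B_T)$, (6) gives

$$\sigma^2\|\hat w\|^2\le\|\Phi\hat w\|^2\le t^\top\Phi\hat w\le\min\big\{\sqrt E\,\|g_T\|\|\hat w\|,\ E\big\}.$$

By (17) and Lemma 2, $\rho\le K\min\{D^{2p_k}\log(eL/k),\,(N/k)D^{p_k}\}$. The remaining bounds follow, since $D^{2p_k}=O(1)$ for $k\le N/\Lambda$. ■

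### B. Existence of Near-Dependences

We use the second moment method. Given $g$, we construct a law $\mathbb Q$ for $B$ that contains a planted near-dependence. We then show that its density $Z$ relative to the true law satisfies $\mathbb EZ^2\to1$. The total variation distance between the two laws then tends to zero, so a near-dependence exists w.h.p. under the true law as well.

This technique is standard for spiked Wishart models [12]. Planted sparse near-null vectors appear in [13], and the least singular value over all square Gaussian submatrices is studied in [14]. Here the near-dependence must also point toward $t$. That requirement biases the planted law, and both constructions remove the bias by centering.

Let $\zeta\to0$ with $m=\lfloor\zeta D/3\rfloor\to\infty$. W.h.p. at least $\zeta L/3$ indices have $g_l\in[\zeta,2\zeta]$. We fix such a $g$, also satisfying (17), and form $k\le N$ disjoint groups of $m$ of these indices.

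*Lemma 4:* Let $k/N\to\theta\in(0,1)$. There are $c_0,K_0>0$, depending only on $\theta$ and $\beta$, with the following property. Suppose that $\zeta\to0$, $\zeta^5D\to\infty$, and

$$1\le\zeta^2V=o(N),\qquad V\le\zeta^2(c_0\zeta D)^{2k/(N-k)},\qquad r\log(eL/r)=o(\zeta^2N),$$

where $r=0$ is allowed. Then w.h.p. there is a near-dependence with parameters $(k,r,K_0\zeta^2,c_0V)$.

*Proof:* Put $\epsilon=\zeta/\sqrt V$ and $\mu=1/(\zeta\sqrt V)\le1$. Draw $z\in\mathbb R^L$ by choosing one index uniformly from each group. These indices form $S$. Give each of them an independent value whose magnitude is uniform on $[1,2]$ and whose independent sign has mean $\mu$. All other entries are zero.

Let $y=z-\mathbb Ez$ and $u=y/\|y\|$. Under $\mathbb Q$ set

$$B=W\big(I-(1-\epsilon)uu^\top\big),$$

where $W$ is an independent standard Gaussian matrix. Let primes denote an independent copy, and put $\omega=u^\top u'$. Gaussian integration, as in [12], gives

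$$\mathbb EZ^2=\mathbb E\big(1-(1-\epsilon^2)^2\omega^2\big)^{-n/2}. \tag{21}$$

The blocks $y_j$ of $y$, one for each group, are independent and centered. For large $m$ they satisfy $1/2\le\|y_j\|^2\le5$. We split (21) at $1-\omega^2=\alpha_0^2$, where $\alpha_0$ is a small constant.

*Moderate overlaps.* The variables $U_j=y_j^\top y'_j$ are centered, are bounded by $5$, and have variance $O(1/m)$. Hence, for all real $s$,

$$\log\mathbb Ee^{sU_j}\le\min\{5|s|,\,Ks^2e^{5|s|}/m\}\le Ks^2/\log m .$$

The last step follows by separating the cases $|s|\le(\log m)/10$ and $|s|>(\log m)/10$. Averaging over a Gaussian $s$ shows that $\mathbb E\exp(A(\sum_jU_j)^2/k)\to1$ for every constant $A>0$.

When $1-\omega^2\ge\alpha_0^2$, the integrand of (21) is at most $\exp(n\omega^2/(2\alpha_0^2))$. Since $\omega^2\le4(\sum_jU_j)^2/k^2$, this range contributes at most $1+o(1)$.

*Overlaps near one.* If $1-\omega^2\le\alpha^2\le1$, then $\|y-sy'\|^2\le20\alpha^2k$ for one of the at most $9/\alpha$ numbers $s\in\alpha\mathbb Z\cap[-4,4]$.

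Values of $y_j$ arising from different indices are at least $\sqrt2$ apart, and the nonzero entries of $z$ have density at most one. Thus, for fixed $s$ and $y'$,

$$\mathbb E\exp\big(-\|y_j-sy'_j\|^2/\alpha^2\big)\le\sqrt\pi\,\alpha/m+e^{-1/(2\alpha^2)} .$$

Markov's inequality gives

$$\mathbb P(1-\omega^2\le\alpha^2)\le(9/\alpha)\big[K\big(\alpha/m+e^{-1/(2\alpha^2)}\big)\big]^k .$$

The integrand of (21) is at most $\max\{1-\omega^2,\epsilon^2\}^{-n/2}$. Divide the remaining range of $\sqrt{1-\omega^2}$ into $O(\log N)$ intervals with right endpoints $\alpha=\epsilon,2\epsilon,4\epsilon,\ldots\le2\alpha_0$. Each interval contributes at most

$$\big[K\big(\epsilon^{1-N/k}/m+\alpha^{-N/k}e^{-1/(2\alpha^2)}\big)\big]^k .$$

The hypothesis on $V$ gives $\epsilon^{1-N/k}/m\le4c_0$. For small $c_0$ and $\alpha_0$, each contribution is therefore at most $2^{-k}$. This proves $\mathbb EZ^2\to1$.

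*The planted near-dependence.* The following statements hold w.h.p. under $\mathbb Q$. The variable $g^\top z$ has mean of order $\mu\zeta k$ and variance $O(\zeta^2k)$. Since $\mu^2k\to\infty$, we have $g^\top z\asymp N/\sqrt V$. Moreover, $By=\epsilon Wy$ and $\|\mathbb Ez\|^2\le3\mu^2k/m=o(\epsilon^2k)$. Hence $\|Bz\|^2\le K\epsilon^2N^2$.

The vector $x=\sqrt E\,z/(g^\top z)$ therefore satisfies condition 1, and $x_l^2\asymp V/N$ on $S$. Condition 3 follows from (17) and $V\to\infty$.

Take $H=u^\perp$. It does not contain $x$, because $\|\mathbb Ez\|=o(\|z\|)$. On $H$ we have $Bh=Wh$. There are $e^{o(N)}$ sets $T\supset S$ with $|T\setminus S|\le r$. By (16) and (17), all of them satisfy $\sigma_{\min}(W_T)^2\ge cN$ and $\|g_T\|^2\le5\zeta^2N$. This gives condition 2, after decreasing $c_0$ if necessary. ■

When $L/N$ grows slowly we need $k=N$. In that case we plant a hyperplane that nearly contains the chosen columns.

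*Lemma 5:* If $\nu=0$ and $D\to\infty$, then w.h.p. there is a near-dependence with parameters $(N,0,1/D,N^2)$.

*Proof:* Take $\zeta=D^{-1/2}$ and $\epsilon=N^{-5}$. For indices in the groups put $\mu_l=g_l/\zeta\in[1,2]$. Draw a uniform unit vector $y\in\mathbb R^n$, and form $S$ by choosing one index uniformly from each group. Given these choices, the columns $B_l$ are independent under $\mathbb Q$, with the following laws.

- For $l\in S$, $y^\top B_l=\mu_l+\epsilon\psi_l$, where $\psi\in\mathbb R^S$ is standard Gaussian.
- For the other indices in the groups, $y^\top B_l$ is Gaussian with mean $-\mu_l/(m-1)$ and variance one.
- The components orthogonal to $y$, and all remaining columns, are standard Gaussian.

Let $\omega=y^\top y'$ for an independent copy $y'$. Then $\mathbb EZ^2=\mathbb E\prod_{j=1}^NR_j(\omega)$, where $R_j$ is the inner product of the likelihood ratios of group $j$ given $y$ and given $y'$. By the Hermite expansion, $R_j$ is a power series in $\omega$ with nonnegative coefficients and constant term one. Its linear term vanishes, because each $y^\top B_l$ has mean zero after averaging over $S$.

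For $\omega\ge0$, average over the two chosen indices and integrate one column at a time. A column chosen by neither copy contributes $\exp(\omega\mu_l^2/(m-1)^2)$. A column chosen by exactly one copy contributes at most one, since its two means have opposite signs. With $\tilde\omega=(1-\epsilon^2)\omega$, a column chosen by both contributes

$$(1-\tilde\omega^2)^{-1/2}\exp\big(\mu_l^2\omega/(1+\tilde\omega)\big).$$

Writing $\alpha=\max\{\epsilon,\sqrt{1-\omega^2}\}$, we conclude that, for all $\omega$,

$$R_j(\omega)\le R_j(|\omega|)\le e^{5/m}\big(1+e^4/(m\alpha)\big).$$

For $\omega^2\le3/4$, comparing the power series with its value at $\sqrt3/2$ gives $R_j(\omega)\le1+K\omega^2/m$. This range contributes at most $\mathbb Ee^{KN\omega^2/m}=1+o(1)$. The density of $\omega$ is at most $\sqrt N\alpha^{N-4}$, so the remaining range contributes at most

$$2\sqrt N\,\epsilon^{-4}e^{5N/m}(1/2+e^4/m)^N=o(1).$$

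Thus $\mathbb EZ^2\to1$.

Under $\mathbb Q$, let the $(N-2)\times N$ matrix $W$ hold the components of $B_S$ orthogonal to $y$. Let $A$ be the square matrix with rows $\mu_S^\top$, $\psi^\top$, and those of $W$. An $n\times n$ standard Gaussian matrix has an inverse of norm above $u$ with probability at most $2.35\sqrt n/u$ [15]. Rotating $\mu_S$ to the first axis makes $A$ block triangular with such a block. Hence w.h.p. $\|A^{-1}\|\le4N$, and (16) gives $\|A\|\le5\sqrt N$.

Define $x$ on $S$ by

$$Ax=(\sqrt E/\zeta)(1,-1/\epsilon,0,\dots,0)^\top .$$

Then $g^\top x=\sqrt E$, $Bx=0$, and $N^5\le\|x\|\le N^8$. This gives conditions 1 and 3.

Given $\psi$, the line through $x$ is uniformly distributed in $(\mu_S+\epsilon\psi)^\perp$. W.h.p. every coordinate vector has a projection of norm at least $1/2$ on this hyperplane. Each event $|x_l|\le N^{-2}\|x\|$ then has conditional probability $O(N^{-3/2})$. So w.h.p. $\min_{l\in S}|x_l|\ge N^3$.

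Finally take $H=\{h:\psi^\top h_S=0\}$, which does not contain $x$. For $h\in H$ supported on $S$, we have $g^\top h=\zeta y^\top Bh$ and $\|Bh\|=\|Ah_S\|\ge\|h\|/(4N)$. Condition 2 follows. ■

### C. The Order of the Rejection Threshold

For $\beta<4$ define

$$p=\frac{2\beta}{4-\beta},\qquad\Psi=\frac1\Lambda\Big(\frac D{\sqrt\Lambda}\Big)^{p}.$$

For pure noise, $\Psi=D^{2/3}/\Lambda^{4/3}$.

*Theorem 2:* Assume (15) with $\beta(1+2\nu)<4$. Then w.h.p.

$$\max\{X,\,c\Psi\}\le\kappa^*\le\max\{X+o(1),\,K\Psi\}. \tag{22}$$

If $D\to\infty$, then for any deterministic threshold with $\Lambda^3\le\kappa\le c\Psi$ there is w.h.p. a stable $\kappa$-fixed point with $(\beta/4+o(1))N$ components.

*Proof:* We begin with the lower bound. One-component models give $\kappa^*\ge X$, which suffices when $D$ is bounded. Passing to subsequences, we may assume $D\to\infty$. Apply Lemma 4 with $\theta=\beta/4$ and

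$$\zeta^2=\frac1\Lambda,\qquad k=\Big\lfloor\Big(\frac\beta4-\frac{2\beta K_0K_1}\Lambda\Big)N\Big\rfloor,\qquad V=\zeta^2(c_0\zeta D)^{2k/(N-k)},\qquad r=\Big\lceil\frac E\kappa\Big\rceil .$$

The exponent in $V$ is $p-O(1/\Lambda)$, so $V\asymp\Psi$. Since $p\nu<1$, we have $\Psi\le N^{1-c}$. Also $r\log(eL/r)=O(N\Lambda/\kappa)=O(N/\Lambda^2)$. The hypotheses of Lemma 4 therefore hold.

The resulting near-dependence has $\eta=K_0/\Lambda$ and $\Delta=(2+o(1))K_1\eta$. Lemma 1 i) supplies the fixed point, whose level exceeds $\kappa$.

For the upper bound, (18) covers models with $k\le N/\log^4N$ components. It suffices to show that all larger stationary models have $\rho\le K\Psi+o(\log N)$. Appending columns preserves stationary models, and $\Psi=o(\log N)$ when $D\asymp\log\log N$. We may therefore assume $D\ge\log\log N$. We may also assume $\rho\ge\Psi\ge\Lambda^2$.

Theorem 1 now gives $k/N\le\beta/4+o(1/\Lambda)$, so Lemmas 2 and 3 apply. If $k\le N/\Lambda$, then $\rho\le K(\Lambda+\log\log N)$. If $N/\Lambda<k\le\beta N/5$, then $\rho\le K\Lambda D^{p-c}\le K\Psi$.

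Now let $k>\beta N/5$. Put $u=\Lambda(\beta/4-k/N)\ge-1$ and $\Delta_k=(u+2)/\Lambda$. By (7) and (8),

$$\|\Phi\hat w-t/2\|^2\le\Delta_kN\le E/16 .$$

Hence $\|B\hat w\|^2\le\Delta_kN$ and $\sqrt E-g^\top\hat w\ge\sqrt E/4$. The second identity in (6) reads

$$(\sqrt E-g^\top\hat w)\,g_T=B_T^\top B\hat w+\Gamma^{-1}\hat w .$$

By (8), $\|\Gamma^{-1}\hat w\|^2\le2Nk/\rho\le2N^2\Delta_k$. It follows that $\|g_T\|\le K\sqrt{\Delta_k}(\|B_T\|+\sqrt N)$. The second part of Lemma 2, combined with (20), gives

$$\rho\le K\Delta_k\big(D\sqrt{\Delta_k}\big)^{p_k}=K(u+2)^{1+p_k/2}\,\Psi\,\big(D/\sqrt\Lambda\big)^{p_k-p}.$$

Here $p_k-p\le(K-2u)/\Lambda$ and $\Lambda/2\le\log(D/\sqrt\Lambda)\le\Lambda$. Therefore $\rho\le K(u+2)^Ke^{-u}\Psi$, which is $O(\Psi)$ uniformly in $u\ge-1$. ■

*Theorem 3:* Assume (15) with $\beta(1+2\nu)>4$ and $D\to\infty$. Then, in probability,

$$\frac{\kappa^*}N\to\frac12\left(\beta+\sqrt{\beta^2-\frac{4\beta}{1+2\nu}}\,\right). \tag{23}$$

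*Proof:* Put $\theta_c=1/(1+2\nu)<\beta/4$, and fix $\bar\theta<\theta_c$. Since $2\nu\bar\theta/(1-\bar\theta)<1$, (18) shows that stationary models with at most $\bar\theta N$ components have level $o(N)$.

A model of level $\rho>E/2+1$ thus has $k>\bar\theta N$. It also has $\rho\ge2k$, by the first bound in (9). The second bound gives $\rho(\rho-1)\le E(\rho-\bar\theta N)$. Solving for $\rho$ and letting $\bar\theta\uparrow\theta_c$ proves the upper bound.

For the lower bound with $\nu=0$, combine Lemma 5 with Lemma 1 ii). For $\nu>0$, fix $\theta$ with $\theta_c<\theta<\min\{1,\beta/4\}$. Since $2\nu\theta/(1-\theta)>1$, Lemma 4 applies with $k=\lfloor\theta N\rfloor$, $\zeta=1/\log N$, $V=N\log N$, and $r=0$. Lemma 1 ii) then gives a model of level at least $(\beta+\sqrt{\beta^2-4\beta\theta}-o(1))N/2$. Let $\theta\downarrow\theta_c$. ■

### D. Consequences for the Pruning Condition

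Theorem 2 locates the point at which the $\chi^2$ calibration stops being valid for all initializations.

*Corollary 1:* Let $t$ be pure noise, and put $D_N=(\log N)^{3/2}(\log\log N)^2$. If $D/D_N\to0$, then for every real $u$,

$$\mathbb P\big(\kappa^*\le2\log L-\log(\pi\log L)+2u\big)\to\exp(-e^{-u}).$$

If $D/D_N\to\infty$, then $\kappa^*/\log L\to\infty$ in probability.

*Proof:* In the first case $\Psi=o(\log N)$, so $\kappa^*=X+o_P(1)=\max_lg_l^2+o_P(1)$. The limit is the Gumbel law for a maximum of independent $\chi^2_1$ variables. In the second case, discard columns if necessary so that $L\le N^2$, which cannot increase $\kappa^*$. Then (22) applies and $\Psi/\log N\to\infty$. ■

The models that survive a high threshold are necessarily large. If $\nu>0$ and $\kappa=D^a$ with $a>0$ fixed, then (18) shows that each of them has at least $(a/(2+a)-o(1))N$ components. When a signal is present, such models can outlast the true one.

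*Corollary 2:* Let $t$ follow (1) with a fixed number $s\ge2$ of fixed nonzero weights and with $\mathrm{SNR}:=\tau\|w\|^2>3$. Let $D\to\infty$ as in (15). W.h.p., at the threshold $\kappa=E/2$ no fixed point has the true support, while some stable fixed point consists entirely of wrong basis functions.

*Proof:* The wrong columns are independent of $t$, and $\beta=1+\mathrm{SNR}>4$. The proof of Theorem 3 gives a stable $\kappa$-fixed point among them. The true columns cannot enter it, because they too satisfy $\rho_l\le t^\top C^{-1}t\le E/2$. By (19), a stationary model with the true support has level at most $(\mathrm{SNR}/s+o(1))N<E/2$. ■

## IV. Conclusion

We have determined the threshold above which fast variational SBL prunes an irrelevant Gaussian dictionary completely, from every initialization and in every order. It has three regimes. In the first, it agrees with the single-component $\chi^2$ calibration up to $o(1)$. In the second, it is a power of $L/N$ with an explicit logarithmic correction, and the exponent is $2/3$ for pure noise. In the third, it exceeds half the energy of the measurement, with the constant given by (23).

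These results are asymptotic and assume a fixed noise precision. They do not cover the boundary $\beta(1+2\nu)=4$. They also do not assert that a particular initialization reaches the dense fixed points. Whether the initialization of [3] does so remains open.

## References

[1] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, pp. 211–244, 2001.

[2] M. E. Tipping and A. C. Faul, "Fast marginal likelihood maximisation for sparse Bayesian models," in *Proc. 9th Int. Workshop Artif. Intell. Stat.*, 2003.

[3] D. Shutin, T. Buchgraber, S. R. Kulkarni, and H. V. Poor, "Fast variational sparse Bayesian learning with automatic relevance determination for superimposed signals," *IEEE Trans. Signal Process.*, vol. 59, no. 12, 2011.

[4] D. Shutin and N. Schneckenburger, "Joint detection and super-resolution estimation of multipath signal parameter using incremental automatic relevance determination," arXiv:1503.01898, 2015.

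[5] S. Grebien *et al.*, "Super-resolution estimation of UWB channels including the diffuse component—An SBL-inspired approach," arXiv:2308.01702, 2023.

[6] C. C. Yee and Y. F. Atchadé, "On the sparse Bayesian learning of linear models," arXiv:1502.03416, 2015.

[7] F. Xiao and D. T. M. Slock, "Large-system analysis of sparse Bayesian learning," arXiv:2609.06560, 2026.

[8] R. Berk, L. Brown, A. Buja, K. Zhang, and L. Zhao, "Valid post-selection inference," *Ann. Statist.*, vol. 41, no. 2, pp. 802–837, 2013.

[9] D. Wipf and S. Nagarajan, "A new view of automatic relevance determination," in *Advances in Neural Information Processing Systems*, vol. 20, 2008.

[10] D. J. C. MacKay, "Bayesian interpolation," *Neural Comput.*, vol. 4, no. 3, pp. 415–447, 1992.

[11] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. Amsterdam: North-Holland, 2001, pp. 317–366.

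[12] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, vol. 46, no. 5, pp. 2416–2451, 2018.

[13] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "The average-case time complexity of certifying the restricted isometry property," *IEEE Trans. Inf. Theory*, vol. 67, no. 11, 2021.

[14] Y. Shmalo, "Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem," arXiv:2607.06249, 2026.

[15] A. Sankar, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 28, no. 2, pp. 446–476, 2006.
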